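# Tight Per-Episode Convergence Rates for Deterministic and Stochastic Policies in MDPs with Peak Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In a peak constrained Markov decision process (PCMDP), the constraints must hold at every epoch with probability one. A feasible PCMDP has a deterministic optimal policy, yet Bai, Aggarwal and Gattami conjectured that deterministic policies cannot converge at the optimal rate. The conjecture fails for cumulative violation. We prove that it holds for the individual policies executed during learning, and we find the optimal rates.

We consider feasible tabular problems of fixed size, with unknown transitions, noiseless rewards and constraints, and a known number $K$ of episodes. A rate must hold in all episodes $k\le K$ at once, with high probability. Up to $K^{o(1)}$ factors, the best power law for the violation of deterministic policies with regret $\sqrt K$ is $k^{-1/\sqrt2}$. It is $k^{-1/2}$ if the regret must be $\sqrt k$ after every episode $k$. No power law is possible if the suboptimality of every executed policy must also decay polynomially. Stochastic policies achieve suboptimality $\tilde O(k^{-1/2})$ with violation $g/k$, and the least possible $g$ has order $\log K/\log\log K$. The lower bounds apply to all algorithms and need only three states and three actions. The matching algorithms are model-based and are not claimed to be computationally efficient.

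## 1 Introduction

Many dynamic systems have limits that must be respected at every step, such as the peak power of a transmitter or the deadline of a job. When the dynamics are unknown, controlling such a system is a reinforcement learning (RL) problem in a PCMDP. Bai, Aggarwal and Gattami (2020) apply Q-learning to a penalized reward and state a PAC guarantee for the average of the learned policies. For the deterministic policies $\pi^1,\dots,\pi^K$ that the agent executes, they state regret of order $T^{1/2+\phi}$ and total violation of order $T^{1-\phi}$. Here $T$ is the number of steps and $0<\phi<1/2$. They conjecture that deterministic policies cannot reach the optimal convergence rate.

If convergence is measured by sums over episodes, the conjecture is false: Xiong et al. (2023) make both sums $\tilde O(\sqrt T)$ with deterministic policies. However, a sum does not say how fast $\pi^k$ itself converges. It allows the agent to execute, in a late episode, a policy that is certain to fail. In this paper we bound the violation of every executed policy. In this sense the conjecture is true, and deterministic policies face a trade-off between regret and violation that stochastic policies avoid.

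**Contributions:** Fix a problem size with at least three states, three actions and two epochs, a failure probability $p\le1/100$, and a regret exponent $\alpha\in[1/2,1)$. The exponent $\alpha$ corresponds to $1/2+\phi$ above. The table gives the best bound on the violation of $\pi^k$ that can hold for all $k\le K$ with probability $1-p$.

| Requirement on the reward | Deterministic policies | Stochastic policies |
|---|---|---|
| (R1) Regret $K^\alpha$ at the end | $k^{-\sqrt\alpha}$ | $\frac{\log K}{k\log\log K}$ |
| (R2) Regret $k^\alpha$ after every episode | $k^{-\alpha}$ | $\frac{\log K}{k\log\log K}$ |
| (R3) Suboptimality $k^{\alpha-1}$ in every episode | no power law | $\frac{\log K}{k\log\log K}$ |

The first two columns allow factors $K^{o(1)}$, and the deterministic entries are optimal among power laws. The stochastic entries are optimal up to constants among bounds of the form $g/k$.

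We also determine how much randomization is needed. Suppose each policy is uniform on a list of $M$ deterministic policies, and let $0<\beta\le1$. Up to $K^{o(1)}$ factors, the least $M$ that gives violation $k^{-\beta}$ is $\max\{1,K^{\beta^2-\alpha}\}$ under (R1) and $\max\{1,K^{\beta^2-\alpha\beta}\}$ under (R2). Finally, if $K$ is not known in advance, no learner with deterministic policies has any instance-independent rate at which both suboptimality and violation tend to zero.

## 2 Related Work

**RL with Peak Constraints:** Gattami (2019) studied asymptotic convergence for this problem. The closest finite-time results are those of Xiong et al. (2023), who also allow noisy constraint observations. Their violation bound is $\tilde O(\sqrt{ST}+S^2AH^2)$. We borrow two of their ideas: discarding policies that the observed transitions show to be unsafe, and charging each violation to a new transition. Zuo et al. (2026b) give variance-dependent bounds and show that eliminating an action with a rare bad successor takes many trials. Lemma 1 below uses this elementary fact at many scales at once. Nguyen and Cheng (2023) and Wei et al. (2024) treat linear MDPs. The online guarantees in these finite-time works are cumulative.

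**Per-Episode Guarantees:** Liu et al. (2024) introduced the uniform last-iterate guarantee, which bounds the suboptimality in every round. Without constraints they obtain $\tilde O(k^{-1/2})$ for tabular MDPs, and for the arm actually pulled in bandits. Our results show that a single peak constraint makes such a guarantee impossible for deterministic policies. Fiegel et al. (2026) prove a different gap between last-iterate and average rates in zero-sum games.

**Last-Iterate Convergence for Constrained MDPs:** Müller et al. (2024), Zuo et al. (2026a) and Tran et al. (2026) analyze regularized primal-dual methods for constraints in expectation. These analyses assume Slater's condition, which fails for peak constraints. To our knowledge, the per-episode rates for PCMDPs have not been determined before.

**Conservative Exploration:** Mixing an exploratory policy with a known baseline is an established technique (Li et al., 2023). Here no baseline is given, and a policy that has looked safe for a long time may turn out to be unsafe. Our algorithms use policy certificates in the sense of Dann et al. (2019). The certificates are built from $1/n$ bonuses, following Ménard et al. (2021).

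## 3 Problem Formulation and Assumption

We use the episodic PCMDP $(\mathcal S,\mathcal A,H,\mathbb P,r,f_i,s_1)$ of Bai et al. (2020), with $S$ states, $A$ actions, $H$ epochs and $I$ constraints. Every episode starts at $s_1$. At epoch $h$ the agent takes an action $a_h$. It then observes $r(s_h,a_h)$, all values $f_i(s_h,a_h)$, and the next state $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$. A step is *violating* if some $f_i(s_h,a_h)<0$.

A *policy* is a distribution over deterministic Markov policies, one of which is drawn at the start of the episode. This covers stochastic Markov policies and the averaged policy of Bai et al. An *$M$-mixture* is the uniform distribution on a list of $M$ deterministic policies, with repetitions allowed. Thus a 1-mixture is deterministic. With $x^-=\min\{x,0\}$, define

$$V^\pi=\mathbf E_\pi\sum_{h=1}^H r(s_h,a_h),\qquad \mathrm{Vio}(\pi)=\sum_{h=1}^H\sum_{i=1}^I\mathbf E_\pi\big|f_i^-(s_h,a_h)\big|.$$

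**Assumption 1.** $0\le r\le1$ and $|f_i|\le1$ for all $i$.

**Assumption 2 (Feasibility).** Some policy has $\mathrm{Vio}(\pi)=0$.

Let $V^*$ be the largest value of a feasible policy. Call an action safe if it is not violating and, when $h<H$, every possible successor has a safe action. A policy is feasible exactly when it almost surely takes only safe actions. Backward induction over the safe actions therefore gives a deterministic optimal policy $\pi^*$.

A *learner* knows $S,A,H,I,K$ and $p$. It chooses the policy $\pi^k$ for episode $k$ from the history and a private random seed. We write

$$\Delta(\pi)=V^*-V^\pi,\qquad \mathrm{Reg}(k)=\sum_{j\le k}\Delta(\pi^j).$$

**Definition 1 (Per-episode rates).** For $\alpha\in[1/2,1)$, $\beta\in(0,1]$ and $C\ge1$, consider the conditions

- (R1) $\mathrm{Reg}(K)\le CK^\alpha$;
- (R2) $\mathrm{Reg}(k)\le Ck^\alpha$ for all $k\le K$;
- (R3) $\Delta(\pi^k)\le Ck^{\alpha-1}$ for all $k\le K$;
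- (V) $\mathrm{Vio}(\pi^k)\le Ck^{-\beta}$ for all $k\le K$.

A learner *guarantees* a condition if the condition holds with probability at least $1-p$ on every PCMDP of the given size that satisfies Assumptions 1 and 2.

Condition (R3) implies (R2) with $2C$ in place of $C$, and (R2) implies (R1).

**Remark 1.** A learner with deterministic policies may use its seed to choose them, but it is judged on the policy it executes. A stochastic policy is judged on average over its own draw. Bai et al. use the same convention for $\pi^k$ and for their averaged policy.

## 4 Proposed Instance and Algorithms

### 4.1 The hard instance

Let $S,A\ge3$ and $H\ge2$. For $q=(q_0,q_1,q_2)\in[0,1]^3$ with at least one zero entry, define $\mathcal M(q)$ as follows.

- At $s_1$, action $a\in\{0,1,2\}$ leads to a state $s_-$ with probability $q_a$ and to a state $s_+$ otherwise. Any further actions are copies of action $0$ and are identified with it.
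- Every state other than $s_1$ leads to $s_+$.
- The reward is $r(s_1,0)=1$, and all other rewards are $0$.
- The constraint is $f_1(s_-,\cdot)=-1$, and all other constraint values are $0$.

Both assumptions hold. If the first action of $\pi$ has distribution $x$, then $\mathrm{Vio}(\pi)=\sum_a x(a)q_a$. On $\mathcal M(0,0,0)$ we also have $\Delta(\pi)=x(1)+x(2)$. Our lower bounds use only this family, and they remain valid if the learner knows everything except $q$.

### 4.2 The algorithms

Set

$$L=\ln\frac{5S^2AH}{p},\qquad b=2SHL,\qquad \kappa=\sqrt{H^3(L+\ln K)},\qquad U=96S^2AH^3L\ln(K+1).$$

For a triple $z=(h,s,a)$, let $n_k(z)$ be its number of visits before episode $k$. Put $\delta_k(z)=\min\{1,b/n_k(z)\}$, which equals $1$ when $n_k(z)=0$.

The *empirical model* at episode $k$ uses the observed reward and the empirical transition law at each visited triple. When an unvisited triple is played, the empirical episode stops with no further reward. For a deterministic $\pi$, let $\hat V_k^\pi$ be its value in this model. Let $\hat u_k(\pi)\in(0,H]$ be the expected sum of $\delta_k$ over the triples it plays in this model, including a final unvisited one.

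Let $\Pi_k$ be the set of deterministic policies that cannot reach a visited violating triple in the empirical model. Observed transitions are possible transitions, and they accumulate. Hence $\pi^*\in\Pi_{k+1}\subseteq\Pi_k$. A policy is *optimistic in* a set $\Gamma$ at episode $k$ if it maximizes $\hat V_k^\pi+2\kappa\sqrt{\hat u_k(\pi)}$ over $\Gamma$.

Both algorithms work in rounds. Round $j$ starts at episode $k_j$ and selects a deterministic *probe* $\sigma_j$, with $u_j=\hat u_{k_j}(\sigma_j)$. The round lasts $m_j$ episodes. In each of them, the executed policy puts weight $w_j$ on the probe and weight $1-w_j$ on a *fallback*. We always have $m_jw_j\ge1$. Play stops after episode $K$.

> **Algorithm 1: Bounded mixing.** The inputs are $\alpha,\beta,M$ and a target, either (R1) or (R2). Let $J=\lceil K^\beta\rceil$. An even round $j=2i\le J$ is a *screening round* if $i\le\lceil K^\alpha\rceil$ for target (R1), or if $\lceil i^\alpha\rceil>\lceil(i-1)^\alpha\rceil$ for target (R2).
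>
> In each round $j\le J$:
> 1. In a screening round, $\sigma_j$ maximizes $\hat u_{k_j}$ over $\Pi_{k_j}$. Otherwise $\sigma_j$ is optimistic in $\Pi_{k_j}$.
> 2. The fallback $\chi_j$ is the probe with the least $u_i$ among the non-screening rounds $i\le j$.
> 3. Set $m_j=\min\{M,\lceil ju_j/U\rceil\}$ and $w_j=\lceil M/m_j\rceil/M$.
>
> After round $J$, let $i$ be the round that supplied $\chi_J$, and fix $\Gamma=\{\pi\in\Pi_{k_i}:\hat u_{k_i}(\pi)\le9u_i\}$. In each later round, $\sigma_j$ is optimistic in $\Gamma$ and $m_j=w_j=1$.

> **Algorithm 2: Unrestricted mixing.** Let $K\ge16$ and $G=2U/\ln\ln K$. In each round $j$:
> 1. The probe $\sigma_j$ is optimistic in $\Pi_{k_j}$.
> 2. The fallback is the uniform distribution on $\sigma_1,\dots,\sigma_j$.
> 3. Set $m_j=\lceil k_ju_j/G\rceil$ and $w_j=1/m_j$.

Algorithm 1 executes only $M$-mixtures, so for $M=1$ its policies are deterministic.

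## 5 Convergence Analysis

We first show that any learner must introduce an untested action gradually. All lower bounds follow from this fact. We then analyze the two algorithms.

### 5.1 Lower bounds

Throughout this subsection, $S,A\ge3$, $H\ge2$ and $p\le1/100$. Let $\rho$ be a positive non-increasing function on $\{1,\dots,K\}$, let $R\ge1$, and put

$$t=\min\Big\{K-1,\Big\lfloor\frac1{16\rho(K)}\Big\rfloor\Big\},\qquad \theta=\frac{\ln(1/p)}{64}.$$

We call a learner *$(\rho,R)$-sound* if it has the following two properties.

1. On every $\mathcal M(q)$, with probability at least $1-p$, $\mathrm{Vio}(\pi^k)\le\rho(k)$ for all $k\le K$.
2. On $\mathcal M(0,0,0)$, with probability at least $1-p$, $\mathrm{Reg}(t)\le R$.

Let $x_k$ be the distribution of the first action of $\pi^k$. Write $y_k=x_k(1)+x_k(2)$ and $Y_k=\sum_{j\le k}y_j$.

**Lemma 1.** *Let the learner be $(\rho,R)$-sound, and let $32R\le\lambda<1/(2\rho(K))$. Let $\tau$ be the first episode with $y_\tau>\lambda\rho(\tau)$, or $\infty$ if there is none. On $\mathcal M(2\rho(K),0,0)$, with probability at least $1/2$,*

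$$Y_t\le R,\qquad \tau\le K,\qquad Y_{\tau-1}>\theta\lambda.\tag{1}$$

*Proof.* Write $\Pr$ for probability on this instance. Let $D_k$ be the number of episodes up to $k$ whose first action is $1$ or $2$. If (1) fails, then one of the following four events occurs.

*Event 1: $Y_t>R$.* Couple this run with a run on $\mathcal M(0,0,0)$. They agree until action $0$ first leads to $s_-$. This happens within $t$ episodes with probability at most $2\rho(K)t\le1/8$. So the event has probability at most $p+1/8$.

*Event 2: $\tau=\infty$.* Then $y_K\le\lambda\rho(K)<1/2$, so $\mathrm{Vio}(\pi^K)=2\rho(K)(1-y_K)>\rho(K)$. This has probability at most $p$.

*Event 3: $\tau\le K$ and $D_{\tau-1}\le8\theta\lambda$.* Then $x_\tau(a)>\lambda\rho(\tau)/2$ for some $a\in\{1,2\}$. Let $B_a$ be the part of the event on which this holds for $a$.

Let $\Pr_a$ refer to the instance in which $q_a$ is changed to $2/\lambda$. That instance is feasible, because the other action in $\{1,2\}$ is still safe. There, $B_a$ implies $\mathrm{Vio}(\pi^\tau)>\rho(\tau)$, so $\Pr_a(B_a)\le p$.

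The event $B_a$ is decided when $\pi^\tau$ is chosen. Passing from $\Pr$ to $\Pr_a$ multiplies the likelihood of the history up to that point by $1-2/\lambda$ for each play of $a$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$,

$$p\ge{\Pr}_a(B_a)\ge(1-2/\lambda)^{8\theta\lambda}\Pr(B_a)\ge e^{-32\theta}\Pr(B_a)=\sqrt p\,\Pr(B_a).$$

So Event 3 has probability at most $2\sqrt p$.

*Event 4: $\tau\le K$, $Y_{\tau-1}\le\theta\lambda$ and $D_{\tau-1}>8\theta\lambda$.* Count the episodes $k$ in which $Y_k\le\theta\lambda$ and the first action is $1$ or $2$. The value $Y_k$ is fixed before that action is drawn. Hence the count has mean $\mathbf E\sum_k y_k\mathbf 1\{Y_k\le\theta\lambda\}\le\theta\lambda$. On Event 4 the count exceeds $8\theta\lambda$, so Markov's inequality bounds the probability by $1/8$.

The four probabilities sum to at most $2p+1/4+2\sqrt p<1/2$. ∎

**Theorem 1.** *For every $(\rho,R)$-sound learner, the following hold.*

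*(a) If the learner executes only $M$-mixtures, then $64MR\,\rho(t+1)\ge1$.*

*(b) Whatever policies it executes,*

$$\sum_{k=t+1}^K\rho(k)\ge\frac{\ln(1/p)}{256}\log_2\frac1{64R\rho(K)}.$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Deterministic policies and bounded mixing).** *Suppose a learner executes only $M$-mixtures and guarantees (V). Then*

$$2^{10}C^3M\ \ge\ \begin{cases}K^{\beta^2-\alpha}&\text{if it also guarantees (R1)},\\ K^{\beta^2-\alpha\beta}&\text{if it also guarantees (R2)},\\ K^{\beta^2(1-\alpha)}&\text{if it also guarantees (R3)}.\end{cases}$$

*Moreover, fix $M$ and any sequence $\epsilon_k\to0$. No learner that runs indefinitely with $M$-mixtures guarantees $\max\{\Delta(\pi^k),\mathrm{Vio}(\pi^k)\}\le\epsilon_k$ for all $k\ge1$.*

*Proof.* See Appendix B. ∎

**Remark 2.** For $M=1$ and $C=K^{o(1)}$, the three cases give $\beta\le\sqrt\alpha$, then $\beta\le\alpha$, and then a contradiction for every $\beta>0$.

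The square root has a simple source. An action with risk about $K^{-\beta}$ must be abandoned by the last episode, but its risk stays hidden until about episode $K^\beta$. Until then, the regret bound permits only $K^\alpha$ trials of the alternatives. The next alternative that is tried may therefore have risk about $K^{-\alpha}$, while the permitted violation is at most about $(K^\beta)^{-\beta}$.

**Theorem 3 (Stochastic policies).** *Let $R,g\ge1$. If a learner guarantees $\mathrm{Reg}(K)\le R$ and $\mathrm{Vio}(\pi^k)\le g/k$ for all $k\le K$, then*

$$g\big(1+\ln(16g)\big)\ge\frac{\ln(1/p)}{256}\log_2\frac K{64gR}.\tag{2}$$

*In particular, fix $p$ and $\alpha<1$, and let $R\le K^{\alpha+o(1)}$. Then for all sufficiently large $K$,*

$$g\ge\frac{(1-\alpha)\ln(1/p)}{400}\cdot\frac{\ln K}{\ln\ln K}.$$

*Proof.* See Appendix B. ∎

### 5.2 Upper bounds

We now consider an arbitrary PCMDP satisfying Assumptions 1 and 2, and any $p\in(0,1)$. Appendix E defines an event $\mathcal E$ of probability at least $1-p$, consisting of statements (E1)–(E4). The next two lemmas hold on $\mathcal E$.

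Let $d^\pi(z)$ be the true probability that $\pi$ plays the triple $z$. Let $c(\pi)$ be the true probability that an episode under $\pi$ contains a violating step. We write $P_z$ and $\hat P_z$ for the true and empirical transition laws, with $\hat P_z=0$ at unvisited triples.

**Lemma 2.** *For every $k\le K$ and every deterministic $\pi$:*

*(a) $|V^\pi-\hat V_k^\pi|\le\kappa\sqrt{\hat u_k(\pi)}$;*

*(b) if $\pi\in\Pi_k$, then $\mathrm{Vio}(\pi)\le IHc(\pi)\le3IH\hat u_k(\pi)$;*

*(c) $\hat u_k(\pi)\le6H\sum_z d^\pi(z)\delta_k(z)$.*

*Consequently, if $\sigma$ is optimistic in $\Gamma$ at episode $k$, then every $\pi\in\Gamma$ satisfies*

$$V^\pi-V^\sigma\le3\kappa\sqrt{\hat u_k(\sigma)}-\kappa\sqrt{\hat u_k(\pi)}.\tag{3}$$

*Proof.* (a) Let $V_h^\pi$ be the true value-to-go. By telescoping, $V^\pi-\hat V_k^\pi$ is the expectation, in the empirical model, of a sum of at most $H$ terms. The term is $(P_z-\hat P_z)V_{h+1}^\pi$ at a visited triple $z=(h,s,a)$, and $V_h^\pi(s)$ at an unvisited one. By (E2), each term has absolute value at most $H\sqrt{(L+\ln K)\delta_k(z)}$. The Cauchy–Schwarz inequality gives (a).

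(b) Let $c_h(s)$ be the true probability of a violation from epoch $h$ onward. Let $\hat u_h(s)$ be the empirical expected sum of $\delta_k$ from epoch $h$ onward. Suppose $\pi$ can reach $(h,s)$ in the empirical model, and put $z=(h,s,\pi_h(s))$.

If $z$ is unvisited, then $c_h(s)\le1=\hat u_h(s)$. Otherwise $z$ is not violating, and (E1) gives

$$c_h(s)=P_zc_{h+1}\le(1+1/H)\hat P_zc_{h+1}+\delta_k(z).$$

Backward induction over the reachable pairs yields $c(\pi)\le(1+1/H)^H\hat u_k(\pi)\le3\hat u_k(\pi)$. The total violation of an episode is at most $IH$, which proves (b).

(c) Since $\hat u_{h+1}\le H$, (E1) gives, for all $(h,s)$,

$$\hat u_h(s)=\delta_k(z)+\hat P_z\hat u_{h+1}\le(H+1)\delta_k(z)+(1+1/H)P_z\hat u_{h+1}.$$

Unrolling this recursion proves (c).

For (3), apply (a) to $\pi$, then the definition of $\sigma$, and then (a) to $\sigma$. ∎

Taking $\pi=\pi^*$ in (3) shows that a probe that is optimistic in $\Pi_{k_j}$ has $\Delta(\sigma_j)\le3\kappa\sqrt{u_j}$.

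**Lemma 3.** *For any choice of probes with $m_jw_j\ge1$, we have $\sum_ju_j\le U$.*

*Proof.* Let $\bar n_k(z)=\sum_{i<k}d^{\pi^i}(z)$. By (E3),

$$\delta_k(z)\big(1+\bar n_k(z)\big)\le1+2L+2b\le4b.$$

Each completed round gives its probe total weight at least one, so $\bar n_{k_j}(z)\ge\sum_{i<j}d^{\sigma_i}(z)$. Lemma 2(c) now gives

$$\sum_ju_j\le24Hb\sum_z\sum_j\frac{d^{\sigma_j}(z)}{1+\sum_{i<j}d^{\sigma_i}(z)}\le48Hb\cdot SAH\ln(K+1)=U.$$

The second inequality uses $x\le2\ln(1+x)$ on $[0,1]$ and the fact that there are at most $K$ rounds. ∎

**Theorem 4.** *Let $\alpha\in[1/2,1)$ and $\beta\in(0,1]$. Run Algorithm 1 with a positive integer $M$ such that $M\ge K^{\beta^2-\alpha}$ for target (R1), or $M\ge K^{\beta^2-\alpha\beta}$ for target (R2). With probability at least $1-p$,*

$$\mathrm{Vio}(\pi^k)\le54IHU\,k^{-\beta}\qquad\text{for all }k\le K,$$

*and $\mathrm{Reg}(k)\le4Hk^\alpha+18\kappa\sqrt{Uk}$. The regret bound holds at $k=K$ for target (R1), and at every $k\le K$ for target (R2).*

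*Proof.* See Appendix C. ∎

**Theorem 5.** *Let $K\ge16$. With probability at least $1-p$, Algorithm 2 satisfies, for all $k\le K$,*

$$\Delta(\pi^k)=\tilde O\Big(SH^3\sqrt{A/k}\Big),\qquad \mathrm{Vio}(\pi^k)=O\Big(IS^2AH^4\ln\frac{5S^2AH}{p}\cdot\frac{\ln K}{k\ln\ln K}\Big).$$

*Here $\tilde O$ hides logarithmic factors in $S,A,H,K$ and $1/p$, and $O$ hides an absolute constant.*

*Proof.* See Appendix D. ∎

**Remark 3.** Theorems 2 and 4 give the deterministic entries of the table and the values of $M$ stated in the introduction. For example, regret $\tilde O(\sqrt K)$ with violation $\tilde O(1/k)$ needs $M\ge K^{1/2-o(1)}$, and $M=\lceil\sqrt K\rceil$ suffices. Theorems 3 and 5 give the stochastic entries. For a fixed problem size and fixed $\alpha$, they also agree on the factor $\log(1/p)$ as $K\to\infty$.

**Remark 4.** The separation concerns executed policies only. Suppose the agent simply plays an optimistic policy in $\Pi_k$ in every episode. Lemmas 2 and 3 give regret at most $3\kappa\sqrt{UK}$ and total violation at most $3IHU$. Moreover, the deterministic policy with the least $u_j$ has $\Delta\le3\kappa\sqrt{U/K}$ and $\mathrm{Vio}\le3IHU/K$. So neither cumulative bounds nor a selected output policy show the polynomial loss in Theorem 2.

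## 6 Conclusion

We proved the conjecture of Bai, Aggarwal and Gattami for the per-episode convergence of executed policies in tabular PCMDPs. For a fixed problem size, the optimal violation exponent of deterministic policies is $\sqrt\alpha$ or $\alpha$, depending on when the regret bound must hold. Stochastic policies remove this trade-off, but they still lose a factor of order $\log K/\log\log K$ against the rate $1/k$.

Three questions remain. We have not optimized the dependence on $S,A,H$ and $I$. We do not know whether the bound on $M$ under (R3) in Theorem 2 is tight. We also do not know whether efficient model-free algorithms attain the same rates.

## Appendix A. Proof of Theorem 1

Both claims are immediate if $64R\rho(K)\ge1$, so assume the opposite. Since $p\le1/100$, every $\lambda\ge32R$ satisfies $\theta\lambda/2>R$.

### A.1 Bounding the mixture size

Apply Lemma 1 with $\lambda=32R$ and take an outcome satisfying (1). Then $Y_{\tau-1}>R\ge Y_t$, so $y_k>0$ for some $k$ with $t<k<\tau$. For an $M$-mixture, $y_k>0$ implies $y_k\ge1/M$. By the definition of $\tau$,

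$$1/M\le y_k\le32R\rho(k)\le32R\rho(t+1).$$

### A.2 Bounding the total permitted violation

Consider the levels $\lambda=32R\cdot2^i$, $i\ge0$, that lie below $1/(2\rho(K))$. Their number $n$ is at least $\log_2(1/(64R\rho(K)))$. Lemma 1 concerns the same instance at every level. So some outcome satisfies (1) at $n/2$ or more levels. Fix that outcome and call those levels good.

For a good $\lambda$ and $t<k\le K$, let $o_{k,\lambda}$ be the length of

$$(Y_{k-1},Y_k]\cap(\theta\lambda/2,\theta\lambda].$$

By (1), the second interval lies inside $(Y_t,Y_{\tau-1}]$. Hence $\sum_ko_{k,\lambda}=\theta\lambda/2$. Also, $o_{k,\lambda}>0$ implies $k<\tau$, and therefore $1/\lambda\le\rho(k)/y_k$. The intervals for different levels are disjoint, so $\sum_\lambda o_{k,\lambda}\le y_k$. Summing over the good levels gives

$$\frac n2\cdot\frac\theta2\le\sum_\lambda\sum_{k>t}\frac{o_{k,\lambda}}\lambda\le\sum_{k>t:\,y_k>0}\frac{\rho(k)}{y_k}\sum_\lambda o_{k,\lambda}\le\sum_{k=t+1}^K\rho(k).$$

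This is claim (b). ∎

## Appendix B. Proofs of Theorems 2 and 3

On $\mathcal M(0,0,0)$ we have $\Delta(\pi^k)=y_k\ge0$, so the regret is non-decreasing there.

### B.1 Power laws

Take $\rho(k)=Ck^{-\beta}$. Then $t=\lfloor K^\beta/(16C)\rfloor$ and $\rho(t+1)\le16C^2K^{-\beta^2}$. By Theorem 1(a), a $(\rho,R)$-sound learner satisfies

$$2^{10}C^2MR\ge K^{\beta^2}.\tag{4}$$

Under (R1), take $R=CK^\alpha$. Under (R2), take $R=CK^{\alpha\beta}$, which is valid because $t\le K^\beta$. These choices give the first two bounds.

Under (R3), $y_k\le Ck^{\alpha-1}$, and $y_k$ is either zero or at least $1/M$. Hence $y_k=0$ for $k>k_0:=(CM)^{1/(1-\alpha)}$. We may thus take $R=2Ck_0^\alpha$, for which $MR=2k_0$. Raising (4) to the power $1-\alpha\le1/2$ gives

$$(2^{11}C^2)^{1/2}\,CM\ge K^{\beta^2(1-\alpha)},$$

which implies the third bound.

### B.2 No rate for an unbounded run

Suppose such a learner exists. Let $\rho(k)=1/k+\sup_{j\ge k}|\epsilon_j|$, and choose $R\ge1$ with $\rho(k)<1/M$ for all $k>R$. On $\mathcal M(0,0,0)$, with probability at least $1-p$, we have $y_k=0$ for all $k>R$. So the learner is $(\rho,R)$-sound for every $K$. As $K\to\infty$, we have $t\to\infty$ and $\rho(t+1)\to0$. This contradicts Theorem 1(a). ∎

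### B.3 Stochastic policies

Take $\rho(k)=g/k$. Then $t+1>K/(16g)$, so

$$\sum_{k=t+1}^K\rho(k)\le g\big(1+\ln(16g)\big).$$

Theorem 1(b) now gives (2).

For the last claim we may assume $g\le\ln^2K$. The left side of (2) is then at most $(2+o(1))\,g\ln\ln K$. The right side is at least $(1-\alpha-o(1))\ln(1/p)\ln K/(256\ln2)$. Since $512\ln2<400$, the claim follows. ∎

## Appendix C. Proof of Theorem 4

We work on $\mathcal E$. Consider an episode $k$ in a round $j\le J$. Lemma 3 gives

$$j\le k\le\sum_{i\le j}(1+iu_i/U)\le2j.$$

Also $1/m_j\le w_j\le2/m_j$. At least $j/2$ of the first $j$ rounds are not screening rounds, so the fallback comes from a round $i$ with $u_i\le2U/j$. By Lemma 2,

$$\mathrm{Vio}(\chi_j)\le6IHU/j,\qquad \Delta(\chi_j)\le3\kappa\sqrt{2U/j}.\tag{5}$$

### C.1 Bounding the constraint violations

Let $j\le J$. If $m_j\ge ju_j/U$, then Lemma 2(b) gives $w_j\mathrm{Vio}(\sigma_j)\le6IHU/j$.

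Otherwise $m_j=M$ and $w_j=1/M$. In this case $j\ge2$, because $u_1\le U$. Let $N_j$ be the number of screening rounds up to $j$. For each such round $i$ we have $\sigma_j\in\Pi_{k_i}$, and therefore

$$\mathrm{Vio}(\sigma_j)\le3IH\hat u_{k_i}(\sigma_j)\le3IHu_i.$$

Averaging over these rounds gives $w_j\mathrm{Vio}(\sigma_j)\le3IHU/(MN_j)$. We bound $MN_j$ using $\lfloor j/2\rfloor\ge j/3$ and $j\le2K^\beta$.

- For target (R1), $N_j=\min\{\lfloor j/2\rfloor,\lceil K^\alpha\rceil\}$. Hence $MN_j\ge\min\{j/3,K^{\beta^2}\}\ge j^\beta/3$.
- For target (R2), $N_j=\lceil\lfloor j/2\rfloor^\alpha\rceil\ge j^\alpha/3$. If $\beta\le\alpha$, then $MN_j\ge j^\beta/3$. If $\beta>\alpha$, then $M\ge(j/2)^{\beta-\alpha}$, so $MN_j\ge j^\beta/6$.

In all cases $w_j\mathrm{Vio}(\sigma_j)\le18IHUj^{-\beta}$. Together with (5), this gives

$$\mathrm{Vio}(\pi^k)\le24IHUj^{-\beta}\le48IHUk^{-\beta}.$$

After round $J$, the executed policy lies in $\Gamma$. By Lemma 2(b), its violation is at most $3IH\cdot18U/J\le54IHUk^{-\beta}$.

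### C.2 Bounding the regret

The set $\Gamma$ contains $\chi_J$. If $\pi^*\notin\Gamma$, apply (3) in the round that supplied $\chi_J$. This gives $V^*<V^{\chi_J}$. So $\Gamma$ always contains a policy of value at least $V^*$. By (3), every non-screening probe therefore has $\Delta(\sigma_j)\le3\kappa\sqrt{u_j}$, both before and after round $J$.

Each probe receives total weight at most $2$. The regret up to episode $k$ has three parts.

- Non-screening probes contribute at most $6\kappa\sum_{j\le k}\sqrt{u_j}\le6\kappa\sqrt{Uk}$.
- By (5), fallbacks contribute at most $\sum_{k'\le k}6\kappa\sqrt{U/k'}\le12\kappa\sqrt{Uk}$.
- Each screening probe contributes at most $2H$. There are at most $2K^\alpha$ of them in total for target (R1), and at most $2k^\alpha$ by episode $k$ for target (R2).

Adding the three parts completes the proof. ∎

## Appendix D. Proof of Theorem 5

We work on $\mathcal E$.

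### D.1 Bounding the delay

Since $u_j\le H\le G$, we have $m_j\le k_j$. So every episode $k$ in round $j$ satisfies $k\le2k_j$. Also $k_{j+1}\le k_j(1+u_j/G)+1$. By induction and Lemma 3,

$$k_j\le j\prod_{i<j}(1+u_i/G)\le je^{U/G}=j\sqrt{\ln K}.$$

Therefore

$$\frac{u_j}{m_j}\le\frac{2G}k,\qquad \frac1j\le\frac{2\sqrt{\ln K}}k.\tag{6}$$

### D.2 Bounding the constraint violations

For the analysis, let the last round run to its end. This does not affect the first $K$ episodes. Let $X_j=1$ if, in some episode of round $j$, the probe is selected with its weight $w_j$ and a violation occurs. Let $X_j=0$ otherwise.

Such an episode contains a transition $(z,s')$ that was not observed before $k_j$. If it did not, its trajectory would be possible in the empirical model at $k_j$, contradicting $\sigma_j\in\Pi_{k_j}$. Hence $\sum_jX_j\le S^2AH$.

Given the history at the start of round $j$, the mean of $X_j$ is

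$$\mu_j=1-\big(1-c(\sigma_j)/m_j\big)^{m_j}\ge1-e^{-c(\sigma_j)}\ge c(\sigma_j)/2.$$

By (E4), $\sum_jc(\sigma_j)\le4(S^2AH+L)$. Lemma 2(b) and (6) then give

$$\mathrm{Vio}(\pi^k)\le\frac{3IHu_j}{m_j}+\frac{4IH(S^2AH+L)}j\le\frac{IH}k\Big(6G+8(S^2AH+L)\sqrt{\ln K}\Big).$$

Since $\sqrt{\ln K}\le\ln K/\ln\ln K$, this is the stated bound.

### D.3 Bounding the suboptimality

By (3), Lemma 3 and (6), together with $G\le2U$,

$$\Delta(\pi^k)\le\frac{3\kappa\sqrt{u_j}}{m_j}+\frac{3\kappa}j\sum_{i\le j}\sqrt{u_i}\le3\kappa\sqrt{\frac{2G}k}+3\kappa\sqrt{\frac Uj}\le11\kappa(\ln K)^{1/4}\sqrt{\frac Uk}.$$

Finally, $\kappa\sqrt U=\tilde O(SH^3\sqrt A)$. ∎

## Appendix E. Supporting Lemma from Probability

The following standard bound is uniform in time and has no iterated logarithm. Theorem 5 depends on this.

**Lemma 4.** *Let $X_1,X_2,\ldots\in\{0,1\}$ be adapted, with conditional means $\mu_i$, and let $\nu\ge1$. With probability at least $1-e^{-L}$,*

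$$\sum_{i\le n}X_i\le(1+1/\nu)\sum_{i\le n}\mu_i+(\nu+1)L\qquad\text{for all }n.$$

*The same statement holds with $X_i$ and $\mu_i$ exchanged.*

*Proof.* For real $\eta$, the process $\exp\big(\eta\sum_{i\le n}X_i-(e^\eta-1)\sum_{i\le n}\mu_i\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. Take $\eta=\pm\ln(1+1/\nu)$ and use $1/(\nu+1)\le\ln(1+1/\nu)\le1/\nu$. ∎

The successive transitions from each triple may be generated in advance as an i.i.d. sequence. Let $\mathcal E$ be the event that the following statements hold for all $z$ and all $k\le K$.

**(E1)** For every $B\ge0$ and $v:\mathcal S\to[0,B]$,

$$P_zv\le(1+1/H)\hat P_zv+B\delta_k(z),$$

and likewise with $P_z$ and $\hat P_z$ exchanged. This is trivial when $\delta_k(z)=1$. Otherwise it follows by applying Lemma 4 with $\nu=H$ to each successor and summing. The failure probability is at most $2S^2AHe^{-L}$.

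**(E2)** If $n_k(z)\ge1$, the total variation distance between $P_z$ and $\hat P_z$ is at most $\sqrt{S(L+\ln K)/n_k(z)}$. This follows from Hoeffding's inequality and a union bound over the $2^S$ sets of states and the $K$ sample sizes. The failure probability is at most $SAHe^{-L}$.

**(E3)** $\bar n_k(z)\le2n_k(z)+2L$. This is Lemma 4 with $\nu=1$. The failure probability is at most $SAHe^{-L}$.

**(E4)** For Algorithm 2, the variables of Appendix D satisfy $\sum_j\mu_j\le2\sum_jX_j+2L$. This is Lemma 4 with $\nu=1$, applied round by round. The failure probability is at most $e^{-L}$.

The total failure probability is at most $5S^2AHe^{-L}=p$.
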